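# Forward-Backward Penalty Scheme for Constrained Convex Minimization with Long Steps

Claude

*Autonomous unpublished manuscript*

**Abstract** Noun and Peypouquet proved weak convergence of a forward-backward penalty scheme whose forward steps stay uniformly below $2/L$, where $L$ is the Lipschitz constant of the gradient of the penalization function. We go past this bound. We group the steps into cycles, each made of an admissible block of total size $a$ and one more step of size at most $\theta(a+2/L)$, with $\theta<1$. The whole sequence converges weakly to a solution if a Lagrange multiplier exists, the Attouch–Czarnecki condition holds, and the penalization parameters satisfy growth and regularity conditions. This contains the theorem of Noun and Peypouquet. For periodic cycles, the threshold $a+2/L$ is exact. For explicit unbounded steps and piecewise constant penalization parameters, the infeasibility is $o(n^{-1.119})$ along the whole sequence, an order that bounded steps cannot guarantee.

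**Keywords** constrained convex optimization · forward-backward algorithms · exterior penalization · long steps

**Mathematics Subject Classification** 46N10 · 49M37 · 65K10 · 90C25

## 1 Introduction

To minimize a convex function $\Phi$ over the minimizers of a smooth convex function $\Psi$, Attouch, Czarnecki and Peypouquet [1] alternate a gradient step of size $\lambda_n\beta_n$ on $\Psi$ with a proximal step of size $\lambda_n$ on $\Phi$. Noun and Peypouquet [2] showed that this method converges weakly with no compactness assumption. They require $\limsup\lambda_n\beta_n<2/L$, where $L$ is the Lipschitz constant of $\nabla\Psi$, and this limits the speed at which the constraint can be approached. Our aim is to prove convergence of the same iteration for structured sequences of much longer steps, to find the exact threshold for periodic cycles, and to derive faster rates.

The method originates in the dynamical system of [3]. Czarnecki, Noun and Peypouquet [4] extended it to a more general splitting and removed the assumption $(\lambda_n)\in\ell^2$. For that splitting, Boţ, Chenchene, Csetnek and Hulett [5] obtained weak convergence, the rate $o(1/n)$ for $\Psi$, and the rate $o(n^{q-1})$ for $\Phi$, when $\beta_n$ is of order $n^q$. They assume the Attouch–Czarnecki condition if $q=1$, and a suitable Hölderian growth if $q<1$. They also reach $o(1/n^2)$ for $\Psi$ with a different, inertial, algorithm. These works keep the bound $2/L$. In finite dimension, Latafat et al. [6] adapt the steps to local estimates of $L$.

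Long steps have been studied for the minimization of one fixed function. Grimmer [7] analyzed periodic patterns for the gradient method. Altschuler and Parrilo [8] introduced the silver steps, which give the exponent $\log_2(1+\sqrt2)\approx1.271$ at selected iterations. Rules for joining such patterns appear in [9, 10], and the exponent $1.119$ is obtained at all iterations in [11]. Bok and Altschuler [12] extended the silver rate to the proximal gradient method. Our blocks are modeled on these constructions. The results just cited do not apply to the penalty scheme, where the penalized function changes along the iterations and need not have a minimizer. Moreover, convergence of the whole sequence requires control of the iterates that follow a long step.

Section 2 describes the problem, the algorithm and the steps we allow. The convergence theorem is stated and proved in Section 3. Section 4 gives the exact threshold and the rates, and Section 5 lists some remaining questions.

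## 2 General Setting

### 2.1 The Constrained Minimization Problem

Let $\mathcal H$ be a real Hilbert space and let $\Phi:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, lower-semicontinuous and convex. Let $\Psi:\mathcal H\to\mathbb R$ be convex with $L$-Lipschitz gradient, where $L>0$. We assume $\min\Psi=0$ and write $C=\operatorname{Argmin}\Psi$. The problem is

$$(\mathcal P)\qquad\text{Find }x^*\in\mathcal S=\operatorname{Argmin}\{\Phi(u):u\in C\}.$$

A *multiplier* at $\bar u\in\mathcal S$ is a vector $p$ in the normal cone $N_C(\bar u)$ such that $-p\in\partial\Phi(\bar u)$. Given such a pair and $\beta>0$, we set

$$e(\beta)=\Psi^*\Big(\frac{2p}\beta\Big)-\sigma_C\Big(\frac{2p}\beta\Big)=\sup_{x\in\mathcal H}\Big\{\frac2\beta\langle p,x-\bar u\rangle-\Psi(x)\Big\},$$

where $\Psi^*$ is the Fenchel conjugate of $\Psi$ and $\sigma_C$ is the support function of $C$. As a function of $1/\beta$, this quantity is convex, nonnegative and zero at the origin. Hence $e$ is nonincreasing.

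#### 2.1.1 Quadratic Growth

Suppose $\Psi\ge\frac c2\operatorname{dist}(\cdot,C)^2$ with $c>0$, as in the sparse control problem of [2]. Since $\langle p,x-\bar u\rangle\le\|p\|\operatorname{dist}(x,C)$, we get $e(\beta)\le2\|p\|^2/(c\beta^2)$.

#### 2.1.2 Feasibility Problems

If $\Phi$ is the indicator function of a closed convex set that meets $C$, then $p=0$ is a multiplier and $e\equiv0$.

### 2.2 The Forward-Backward-Penalty Scheme with Long Steps

Given positive sequences $(\lambda_n)$ and $(\beta_n)$, and $x^1\in\mathcal H$, the scheme is

$$(FBP)\qquad x^{n+1}=(I+\lambda_n\partial\Phi)^{-1}\big(x^n-\gamma_n\nabla\Psi(x^n)\big),\qquad\gamma_n=\lambda_n\beta_n.$$

A *block* is a finite sequence of positive numbers, and its *duration* is their sum. The *admissible* blocks are those generated by the following rules:

- i) The block $(h)$ is admissible if $0<h\le1/L$.
- ii) If $A$ and $B$ are admissible, with durations $a$ and $b$, then $(A,B)$ is admissible. So is $(A,\mu,B)$ for every $\mu>0$ with $\mu(a+\mu+b)\le ab$.

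Rule ii) is a homogeneous version of the joining rule in [9, Theorem 3.1] and [10]. It forces $\mu<\min\{a,b\}$, so an admissible block with $N$ entries has duration at most $3^{N-1}/L$.

A *cycle* is a block $(W,\mu)$, where $W$ is admissible or empty and $\mu>0$. Here are two instances.

#### 2.2.1 Short Steps Followed by a Long One

Any block with entries in $(0,1/L]$ is admissible. For example, our results will allow the periodic repetition of nine steps of size $1/L$ followed by one step of any size below $11/L$.

#### 2.2.2 Silver Blocks

Let $\rho=1+\sqrt2$. In the manner of [8], set

$$V_0=(1/L),\qquad V_{j+1}=(V_j,\ \rho^{j-1}/L,\ V_j).$$

Since $\rho^2=2\rho+1$, induction shows that $V_j$ is admissible and has duration $\rho^j/L$. It has $2^{j+1}-1$ entries, each at least $1/(\rho L)$.

## 3 The Convergence Result and its Proof

We first list the hypotheses and comment on them.

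$\mathbf A_1$: There is a multiplier $p$ at some $\bar u\in\mathcal S$. This holds if $\mathcal S\neq\emptyset$ and $\partial\Phi+N_C$ is maximal monotone.

$\mathbf A_2$: $\sum_n\gamma_ne(\beta_n)<\infty$. This is the discrete Attouch–Czarnecki condition, required here for the single vector $2p$.

$\mathbf A_3$: The sequence $(\gamma_n)$ is a concatenation of cycles $(W_k,\mu_k)$, $k\ge1$, and there is $\theta<1$ such that

$$\mu_k\le\theta\Big(a_k+\frac2L\Big)\quad\text{for all }k,$$

where $a_k$ is the duration of $W_k$. If every $W_k$ is empty, this is the usual condition $\sup\gamma_n<2/L$.

Let $I_k=\{n_k,\dots,n_{k+1}-1\}$ be the set of indices of the $k$-th cycle, and write

$$T_k=a_k+\mu_k,\qquad\bar\beta_k=\beta_{n_k},\qquad\Lambda_k=T_k/\bar\beta_k.$$

$\mathbf A_4$: One of the following holds:

- (a) Every cycle consists of one step.
- (b) The sequence $(\beta_n)$ is nondecreasing, and is constant on each $I_k$.
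- (c) The number of steps per cycle is bounded, $\inf\gamma_n>0$, and $\beta_{n+1}/\beta_n\to1$.

$\mathbf A_5$: We have $\inf\beta_n>0$, and there are $K>0$ and integers $r_k<k$ with $r_k\to\infty$ such that, for all large $k$,

$$1+\Lambda_k\le K\sum_{j=r_k}^{k-1}\Lambda_j\qquad\text{and}\qquad\bar\beta_i\le K\bar\beta_j\quad\text{whenever }r_k\le j\le i\le k.$$

In words, each cycle is preceded by a long enough window on which the penalization grows by a bounded factor. A sufficient condition for $\mathbf A_5$ is that, for some $K_0>0$,

$$\inf\beta_n>0,\qquad\sup\Lambda_k<\infty,\qquad\sum\Lambda_k=\infty,\qquad\bar\beta_{k+1}-\bar\beta_k\le K_0T_k.\tag{1}$$

Indeed, let $r_k$ be the largest $r$ with $\sum_{j=r}^{k-1}\Lambda_j\ge1$. This sum is at most $1+\sup\Lambda_j$, and $\bar\beta_{j+1}\le\bar\beta_j\exp(K_0\Lambda_j)$.

Since $x^1$ is arbitrary, the hypotheses only need to hold after finitely many iterations have been discarded. Our main result is:

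**Theorem 3.1** *Under hypotheses $\mathbf A_1$–$\mathbf A_5$, every sequence $(x^n)$ generated by (FBP) converges weakly to a point of $\mathcal S$.*

The assumptions of [2, Theorem 3.1] imply $\mathbf A_1$, $\mathbf A_2$, $\mathbf A_3$ with one-step cycles, and (1). That theorem is therefore contained in case (a). Even in this case, we do not need $(\lambda_n)\in\ell^2$, $\inf\gamma_n>0$, or an upper bound on $\beta_{n+1}-\beta_n$. For instance, $\mathbf A_5$ holds for constant $\gamma_n$ and $\beta_n=n(2+(-1)^n)$, with $r_k=\lceil k/2\rceil$.

The proof uses four lemmas on forward-backward steps. In these lemmas, $f\ge0$ is convex with $L$-Lipschitz gradient, $g\ge0$ is proper, lower-semicontinuous and convex, and $F=f+g$. Starting points and comparison points $z$ belong to $\operatorname{dom}g$. A *step of size $h$* maps $x$ to

$$x^+=(I+h\partial g)^{-1}(x-h\nabla f(x)).$$

We write

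$$m_x(z)=f(x)+\langle\nabla f(x),z-x\rangle+g(z),\qquad R(x)=\inf\{\|\xi\|:\xi\in\partial F(x)\}.$$

Note that $R(x^+)<\infty$. We shall use the standard inequalities

$$\|\nabla f(x)\|^2\le2Lf(x),\qquad\frac1{2L}\|\nabla f(z)-\nabla f(x)\|^2\le F(z)-m_x(z)\le\frac L2\|z-x\|^2.\tag{2}$$

The last is the Descent Lemma for $f$. Applying that lemma at $x-\nabla f(x)/L$ gives the first. The middle one is the first, applied to $f$ minus its tangent at $x$.

**Lemma 3.1** *For a step of size $h$, define $P$ by $h^2P=2h[F(x)-m_x(x^+)]-\|x^+-x\|^2$. Then*

$$\|x^+-z\|^2+\|x^+-x\|^2+2hm_x(x^+)\le\|x-z\|^2+2hm_x(z),\tag{3}$$

$$\|x^+-z\|^2+2hF(x)\le\|x-z\|^2+h^2P+2hm_x(z),\tag{4}$$

$$h^{-2}\|x^+-x\|^2\le P\le R(x)^2,\tag{5}$$

$$hP\le h\|\nabla f(x)\|^2+2g(x)-2g(x^+),\tag{6}$$

$$F(x^+)\le F(x)+\tfrac L2\|x^+-x\|^2.\tag{7}$$

*These inequalities do not require $g\ge0$.*

*Proof.* Inequality (3) expresses that $(x-x^+)/h\in\partial m_x(x^+)$, and (4) is a rewriting of (3). Taking $z=x$ in (4) gives the lower bound in (5). If $\xi\in\partial F(x)=\partial m_x(x)$, then

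$$h^2P\le2h\langle\xi,x-x^+\rangle-\|x^+-x\|^2\le h^2\|\xi\|^2,$$

which gives the upper bound. Since $F(x)-m_x(x^+)=\langle\nabla f(x),x-x^+\rangle+g(x)-g(x^+)$, the same computation yields (6). Finally, $P\ge0$ implies $m_x(x^+)\le F(x)$, and (7) follows from (2). □

The next lemma says that an admissible block of duration $T$ obeys the basic estimate of a proximal step of size $T$ on $F$. It is a composite counterpart of the "primitive" property of [9]. It is essential for us that $z$ need not minimize $F$.

**Lemma 3.2** *Let $x_0,\dots,x_N$ be generated by an admissible block $(h_0,\dots,h_{N-1})$ of duration $T$. Then*

$$\|x_N-z\|^2+2TF(x_N)+T^2R(x_N)^2\le\|x_0-z\|^2+2\sum_{i<N}h_im_{x_i}(z).\tag{8}$$

*Moreover, if $c\le\min_{1\le i\le N}F(x_i)$, then*

$$\|x_i-z\|^2\le\|x_0-z\|^2+2(h_0+\dots+h_{i-1})(F(z)-c)\qquad(0\le i\le N).\tag{9}$$

*Proof.* We use induction on the construction of the block.

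Consider a single step of size $h\le1/L$. Set $d=(x_0-x_1)/h$ and $\Delta=\nabla f(x_1)-\nabla f(x_0)$, so that $d+\Delta\in\partial F(x_1)$. The middle inequality in (2), with $x=x_1$ and $z=x_0$, gives

$$m_{x_0}(x_1)\ge F(x_1)+h\langle\Delta,d\rangle+\tfrac h2\|\Delta\|^2.$$

Thus $\|x_1-x_0\|^2+2hm_{x_0}(x_1)\ge2hF(x_1)+h^2\|d+\Delta\|^2$. Now (3) gives (8), which implies (9).

Next, consider $(A,\mu,B)$ as in rule ii), where $\mu=0$ stands for $(A,B)$. Let $x$ be the point reached after $A$, let $x^+$ be the point after the step $\mu$ (with $x^+=x$ if $\mu=0$), and let $y=x_N$. Write $R=R(x)$, $R'=R(y)$ and $D=F(x)-F(y)$. Adding (8) for $A$, (4) and (8) for $B$, and using (5), we see that (8) follows from

$$2(a+\mu)D+(a^2-\mu^2)R^2+b^2R'^2\ge T^2R'^2.\tag{10}$$

Apply (8) to $B$ with $z=y$ and with $z=x$, and apply (4) with $z=y$. By (5) and $m_w\le F$ for all $w$, we obtain

$$\begin{aligned}b^2R'^2&\le\|x^+-y\|^2,\\ \|y-x\|^2+b^2R'^2&\le\mu^2R^2+2bD,\\ \|x^+-y\|^2+2\mu D&\le\|y-x\|^2+\mu^2R^2.\end{aligned}$$

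Their sum gives

$$(b-\mu)D\ge b^2R'^2-\mu^2R^2.\tag{11}$$

We claim that $R'\le R$. Suppose $R'>R$. Since $D\le R\|y-x\|$, the second of the three inequalities yields $(\|y-x\|-bR)^2\le\mu^2R^2$. Hence $D\le(b+\mu)R^2$, and (11) gives $R'\le R$, a contradiction.

Inequality (11) can be written as $D\ge(b+\mu)R'^2-\frac{\mu^2}{b-\mu}(R^2-R'^2)$. Since $T=a+\mu+b$, the left-hand side of (10) is therefore at least

$$T^2R'^2+\frac{(a+\mu)(ab-\mu T)}{b-\mu}\,(R^2-R'^2).$$

The last term is nonnegative by rule ii). This proves (8).

Inequality (9) holds along $A$ by induction. Since $\mu\le a$, adding (8) for $A$ and (4) gives

$$\|x^+-z\|^2\le\|x_0-z\|^2+2(a+\mu)(F(z)-F(x)).$$

So (9) holds at $x^+$, and the induction hypothesis for $B$ carries it to the remaining points. □

Fix $\vartheta\in[2/3,1)$ with $\vartheta^2\ge\theta$, and set $\ell=\vartheta/L$. The bound in $\mathbf A_3$ implies $\mu_k\le\vartheta(a_k+2\ell)$. To reach this threshold, we add the term $2\ell g$ to the squared distance.

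**Lemma 3.3** *Let $(W,\mu)$ be a cycle, where $W$ has duration $a\ge0$ and $\mu\le\vartheta(a+2\ell)$, and set $T=a+\mu$. Suppose that $W$ leads from $x_0$ to $x$, and that the last step leads from $x$ to $y$. Then*

$$\|y-z\|^2+2\ell g(y)+(1-\vartheta)\big[2TF(x)+\|y-x\|^2\big]\le\|x_0-z\|^2+2\ell g(x_0)+\frac{2T}{1-\vartheta}F(z).\tag{12}$$

*If $W$ is empty, we also have*

$$\|y-z\|^2+(1-\vartheta)\mu F(y)\le\|x-z\|^2+\frac{2\mu}{1-\vartheta}F(z).\tag{13}$$

*Proof.* From (2) and $\|\xi-\zeta\|^2\ge\vartheta\|\xi\|^2-\frac\vartheta{1-\vartheta}\|\zeta\|^2$, we get

$$2m_w(z)+\ell\|\nabla f(w)\|^2\le\frac2{1-\vartheta}F(z)\qquad\text{for all }w.\tag{14}$$

Write $W=(h_0,\dots,h_{N-1})$ and $h_N=\mu$, so that $x_N=x$. Let $P$ be the number that Lemma 3.1 associates with the last step. By (8) and (5),

$$\|x-z\|^2+2aF(x)+a^2P\le\|x_0-z\|^2+2\sum_{i<N}h_im_{x_i}(z).\tag{15}$$

This is trivially true if $W$ is empty. Taking $z=x$ and using the Cauchy–Schwarz inequality, we find

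$$a^2P\le\|x-x_0\|^2\le a\sum_{i<N}\|x_{i+1}-x_i\|^2/h_i.$$

Summing (6) over the cycle and using (5), we deduce

$$\sum_{i\le N}h_i\|\nabla f(x_i)\|^2\ge TP+2g(y)-2g(x_0).\tag{16}$$

Add (15) to inequality (4) for the last step, and then apply (14) and (16). This gives

$$\|y-z\|^2+2\ell g(y)+2TF(x)+T(a-\mu+\ell)P\le\|x_0-z\|^2+2\ell g(x_0)+\frac{2T}{1-\vartheta}F(z).$$

By (6) and (2), $\mu P\le2L\mu f(x)+2g(x)$, so $2F(x)\ge\min\{\mu,1/L\}P$. Also, $T\mu P\ge\|y-x\|^2$. Thus (12) follows from

$$\vartheta\min\{\mu,1/L\}+a-\mu+\ell\ge(1-\vartheta)\mu.$$

If $\mu\ge1/L$, the left-hand side equals $a+2\ell-\mu\ge(1/\vartheta-1)\mu$. Otherwise, it is at least $(2\vartheta-1)\mu$. Both bounds are at least $(1-\vartheta)\mu$, and (12) is proved.

Now let $W$ be empty, so that $\mu\le2\ell$, and set $w=x-\mu\nabla f(x)$. By (3) and (14), it suffices to bound the following quantity from below by $(1-\vartheta)\mu F(y)$:

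$$\begin{aligned}\|y-x\|^2+2\mu m_x(y)+\mu\ell\|\nabla f(x)\|^2&=\|y-w\|^2+2\mu g(y)+2\mu f(x)+\mu(\ell-\mu)\|\nabla f(x)\|^2\\&\ge\|y-w\|^2+2\mu g(y)+2(1-\vartheta)\mu f(x).\end{aligned}$$

The Descent Lemma and (2) give $f(w)\le f(x)$ and $f(y)\le2f(w)+L\|y-w\|^2$. Hence $\mu f(y)\le2\mu f(x)+2\|y-w\|^2$. Since $2(1-\vartheta)\le1$, we obtain (13). □

In case (c), the nonsmooth function changes slightly within a cycle. We handle this by adding one coordinate, so that the perturbed iterates become exact iterates for another function. That function is the usual piecewise affine interpolant (see [15]).

**Lemma 3.4** *Consider a cycle as in Lemma 3.3, with at most $\bar N$ steps, all of size in $[\underline h,\bar h]$, where $\underline h>0$. Suppose that the step from $x_i$ to $x_{i+1}$ uses, in place of $g$, a lower-semicontinuous convex function $g^{(i)}$ with the same domain. Assume that $|g^{(i)}-g|\le\eta F$ on that domain, where $0\le\eta(1+L\bar h)\le1/2$. Then there is $M$, depending only on $\bar N,\underline h,\bar h,L,\vartheta$, such that*

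$$F(x_j)+\|x_j-x_i\|^2\le MF(x_i)\qquad(i\le j),\tag{17}$$

*and (12) holds with $M\eta[F(x_0)+F(z)]$ added to its right-hand side.*

*Proof.* Inequalities (5)–(7) for the pair $(f,g^{(i)})$ give

$$\|x_{i+1}-x_i\|^2\le2h_i(Lh_i+2)F(x_i)+2h_i\eta F(x_{i+1}),$$

$$(1-\eta)F(x_{i+1})\le2F(x_i)+\tfrac L2\|x_{i+1}-x_i\|^2.$$

By the bound on $\eta$, both $F(x_{i+1})$ and $\|x_{i+1}-x_i\|^2$ are at most a constant times $F(x_i)$. Iterating at most $\bar N$ times gives (17).

Let $x_0,\dots,x_J$ be the points of the cycle, and put $x_{J+1}=z$. For $0\le i<J$, set

$$s_{i+1}=(x_i-x_{i+1})/h_i-\nabla f(x_i)\in\partial g^{(i)}(x_{i+1}).$$

Take any $\varepsilon>2\eta\max_{j\le J+1}F(x_j)$. Then

$$g(x_j)\ge g(x_i)+\langle s_i,x_j-x_i\rangle-\varepsilon\qquad(1\le i\le J,\ 0\le j\le J+1).$$

Define

$$t_0=\frac{\sqrt{2\varepsilon}\,(1+\bar h)^{\bar N}}{\min\{1,\underline h\}},\qquad t_{i+1}=\frac{t_i}{1+h_i}\quad(0\le i<J),\qquad t_{J+1}=0.$$

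These numbers decrease, and $(t_i-t_j)^2\ge2\varepsilon$ for $i\ne j$. In $\mathcal H\times\mathbb R$, put $\hat x_j=(x_j,t_j)$ and $c_j=g(x_j)+t_j^2/2$. Put also $\hat s_i=(s_i,t_i)$ for $1\le i\le J$. For such $i$, and $j\ne i$,

$$c_j-c_i-\langle\hat s_i,\hat x_j-\hat x_i\rangle\ge-\varepsilon+\tfrac12(t_j-t_i)^2\ge0.$$

The left-hand side is also nonnegative for $i=0$ if we take $\hat s_0=(0,\sigma)$ with $\sigma$ large enough. Hence the convex function

$$\hat g=\max\Big\{0,\ \max_{0\le i\le J}\big[c_i+\langle\hat s_i,\cdot-\hat x_i\rangle\big]\Big\}$$

satisfies $\hat g(\hat x_i)=c_i$ and $\hat s_i\in\partial\hat g(\hat x_i)$ for $0\le i\le J$, as well as $\hat g(z,0)\le g(z)$.

Set $\hat f(w,t)=f(w)$. Then $\hat x_{i+1}=\hat x_i-h_i(\nabla\hat f(\hat x_i)+\hat s_{i+1})$ for $i<J$, so the lifted points are exact iterates for $(\hat f,\hat g)$. Apply (12) to them, with comparison point $(z,0)$. The left-hand side is at least that of (12) for the original points and functions. The right-hand side exceeds the original one by at most $(1+\ell)t_0^2$. To conclude, let $\varepsilon$ decrease to $2\eta\max_jF(x_j)$ and use (17). □

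We now return to (FBP). Write $y_k=x^{n_k}$ and $e_k=e(\bar\beta_k)$. In all three cases of $\mathbf A_4$, hypothesis $\mathbf A_2$ gives $\sum T_ke_k<\infty$; in case (c), this is because $T_k/\gamma_{n_k}$ is bounded. Following the use of the multiplier in [1, 3], define

$$f_k=\Psi-\frac{\langle p,\cdot-\bar u\rangle}{\bar\beta_k}+e_k,\qquad g_k=\frac{\Phi-\Phi(\bar u)+\langle p,\cdot-\bar u\rangle}{\bar\beta_k},$$

$$F_k=f_k+g_k=\Psi+\frac{\Phi-\Phi(\bar u)}{\bar\beta_k}+e_k.$$

We have $g_k\ge0$ by $\mathbf A_1$, and $f_k\ge\frac12(\Psi+e_k)$ by the definition of $e$. Therefore, on $\operatorname{dom}\Phi$,

$$\Psi+e_k\le2F_k,\qquad|\Phi-\Phi(\bar u)|\le\bar\beta_kF_k,\qquad F_i\le\Big(2+\frac{\bar\beta_j}{\bar\beta_i}\Big)F_j+e_i.\tag{18}$$

For $n\in I_k$, the $n$-th iteration of (FBP) is a step of size $\gamma_n$ for the pair $(f_k,g^{(n)})$, where

$$g^{(n)}=\frac{\Phi-\Phi(\bar u)}{\beta_n}+\frac{\langle p,\cdot-\bar u\rangle}{\bar\beta_k}.$$

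In cases (a) and (b), $g^{(n)}=g_k$. In case (c), (18) gives $|g^{(n)}-g_k|\le\eta_kF_k$, where $\eta_k=\max_{n\in I_k}|\bar\beta_k/\beta_n-1|\to0$.

**Proposition 3.1** *Assume $\mathbf A_1$–$\mathbf A_4$. Let $z_k=y_{k+1}$ in case (a), and $z_k=x^{n_{k+1}-1}$ in cases (b) and (c). There are $M\ge1$ and numbers $v_k\ge0$ such that, for all large $k$, all $z\in\operatorname{dom}\Phi$ and all $n\in I_k$,*

$$\|y_{k+1}-z\|^2+v_{k+1}+(1-\vartheta)\big[T_kF_k(z_k)+\|y_{k+1}-z_k\|^2\big]\le\|y_k-z\|^2+v_k+MT_kF_k(z),\tag{19}$$

$$v_{k+1}\le M(1+T_k)F_k(z_k),\tag{20}$$

$$\|x^n-z\|^2\le M\big[\|y_k-z\|^2+v_k+T_kF_k(z)\big].\tag{21}$$

*Proof.* Note that $x^n\in\operatorname{dom}\Phi$ for $n\ge2$. In case (a), take $v_k=0$ and use (13).

In case (b), take $v_{k+1}=2\ell g_k(y_{k+1})$. Since $g_k\le g_{k-1}$, inequality (12) gives (19). By (6) and (2), $g_k(y_{k+1})\le g_k(z_k)+L\mu_kf_k(z_k)$, which gives (20). Inequality (9) with $c=0$ gives (21).

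In case (c), take $v_{k+1}=2\ell g_k(y_{k+1})+(1-\vartheta)T_kF_k(z_k)$. Lemma 3.4 applies for large $k$, and (17) gives (20). Below, $M'$ denotes constants independent of $k$ and $z$. By (17), $F_{k-1}(y_k)\le M'F_{k-1}(z_{k-1})$. Using (18), and in particular $e_k\le2F_k(z)$, we obtain

$$F_k(y_k)\le M'\big[F_{k-1}(z_{k-1})+F_k(z)\big].$$

Since $\inf T_k>0$, this and (17) give (21). We also have

$$g_k(y_k)\le g_{k-1}(y_k)+M'\,|\bar\beta_{k-1}/\bar\beta_k-1|\,F_{k-1}(z_{k-1}).$$

By Lemma 3.4, the left-hand side of (19) is thus at most

$$\|y_k-z\|^2+2\ell g_{k-1}(y_k)+\delta_kF_{k-1}(z_{k-1})+M'T_kF_k(z),$$

where $\delta_k\to0$ does not depend on $z$. For large $k$, we have $\delta_k\le(1-\vartheta)T_{k-1}$, and (19) follows. □

The proof in [2] uses the approximate decrease of the penalized values, which long steps may destroy. Instead, we compare each cycle with a well-chosen earlier iterate. Using past iterates as comparison points is a familiar device in last-iterate analysis [16].

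**Proof of Theorem 3.1.** If $u\in\mathcal S$, then $F_k(u)=e_k$. Since $\sum T_ke_k<\infty$, inequality (19) shows that $\|y_k-u\|^2+v_k$ converges. In particular, $(y_k)$ is bounded. It also shows that

$$\sum_{k\ge2}\big[T_kF_k(z_k)+\|y_{k+1}-z_k\|^2\big]<\infty.\tag{22}$$

Set $E_j=\bar\beta_jF_j(z_j)$, so that $\sum_{j\ge2}\Lambda_jE_j<\infty$. For large $k$, put $\Sigma_k=\sum_{i=r_k}^{k-1}\Lambda_i$, and let $j=j(k)$ minimize $E_j$ over $r_k\le j<k$. All limits below are taken as $k\to\infty$. We have

$$\Sigma_kE_j\le\sum_{i\ge r_k}\Lambda_iE_i\to0.$$

Since $\Sigma_k\ge1/K$ and $\inf\beta_n>0$, it follows that $E_j\to0$ and $F_j(z_j)\to0$. By (18), (20) and (22),

$$\Psi(z_j)\to0,\qquad\Phi(z_j)\to\Phi(\bar u),\qquad\|y_{j+1}-z_j\|^2+v_{j+1}\to0.\tag{23}$$

For $j<i\le k$, (18) and $\mathbf A_5$ give $T_iF_i(z_j)\le(2K+1)\Lambda_iE_j+T_ie_i$. Hence

$$\sum_{i=j+1}^kT_iF_i(z_j)\le(2K+1)(K+1)\Sigma_kE_j+\sum_{i>j}T_ie_i\to0.$$

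Sum (19) over the cycles $j+1,\dots,k-1$ with $z=z_j$, and then apply (21). We obtain

$$\max_{n\in I_k}\|x^n-z_j\|^2\le M\Big[\|y_{j+1}-z_j\|^2+v_{j+1}+M\sum_{i=j+1}^kT_iF_i(z_j)\Big]\to0.$$

In particular, $\|y_k-z_{j(k)}\|\to0$ and $\max_{n\in I_k}\|x^n-y_k\|\to0$. By (23) and weak lower-semicontinuity, every weak cluster point of $(y_k)$ lies in $\mathcal S$.

We finish with Opial's argument [17]. Let $u$ and $u'$ be two such cluster points. The difference $\|y_k-u\|^2-\|y_k-u'\|^2$ converges, because $v_k$ cancels. Thus $\langle y_k,u-u'\rangle$ converges, which forces $u=u'$. So $(y_k)$ converges weakly to a point of $\mathcal S$, and $(x^n)$ has the same weak limit. □

## 4 The Exact Threshold and the Rates of Convergence

### 4.1 Periodic Steps

**Theorem 4.1** *Let $(\gamma_n)$ repeat a cycle $(W,\mu)$ periodically, where $W$ has duration $a\ge0$. Assume that $\beta_n\to\infty$, $\sum1/\beta_n=\infty$ and $\sup|\beta_{n+1}-\beta_n|<\infty$. The following are equivalent:*

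*i) For every problem satisfying $\mathbf A_1$ and $\mathbf A_2$, and every $x^1$, the sequence generated by (FBP) converges weakly to a point of $\mathcal S$.*

*ii) $\mu<a+2/L$.*

*Proof.* If ii) holds, then so do $\mathbf A_3$, $\mathbf A_4$(c) and (1), and Theorem 3.1 gives i).

Suppose $\mu\ge a+2/L$. We use a function of Huber type, as in the overshooting example of [18]. Set $r=(\mu-a)/2\ge1/L$. Take $\mathcal H=\mathbb R$ and $\Phi=0$, and let $\Psi$ be the even function with $\Psi(0)=0$ and

$$\Psi'(x)=\min\{x/r,1\}+\max\{x-r-a,0\}/r\qquad(x\ge0).$$

Then $\Psi$ is convex, $\Psi'$ is $L$-Lipschitz, and $\mathcal S=\{0\}$. Hypotheses $\mathbf A_1$ and $\mathbf A_2$ hold with $p=0$.

Start at $x^1=r+a$. Since $\Psi'=1$ on $[r,r+a]$, the block $W$ leads to $r$. The last step then leads to $r-\mu=-x^1$. By symmetry, the sequence visits $x^1$ and $-x^1$ infinitely often, so i) fails. □

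In this example, $\Psi(x)\ge x^2/(2(r+a))$. Thus the threshold cannot be raised by assuming quadratic growth.

### 4.2 Unbounded Steps

We consider two schedules made of cycles $(W_k,1/L)$, built from the silver blocks of Section 2.2.2:

- (I) $W_k=V_k$.
- (II) $W_k$ consists of $\lceil\rho^j\rceil$ consecutive copies of $V_j$, for $j=0,1,\dots,k$ in this order.

Repeating silver blocks of increasing size is the idea of [11]. In (II), we restart the repetition whenever the penalization parameter changes. Set

$$\alpha_1=\log_2\rho=1.2715\ldots,\qquad\alpha_2=\frac{2\alpha_1}{1+\alpha_1}=1.1195\ldots$$

**Theorem 4.2** *Assume $\mathbf A_1$, and let $q\in(0,1]$ satisfy $\sum_ne(n^q)<\infty$. Use schedule (I) or (II), with $\beta_n=(LT_k)^q$ for $n\in I_k$. Then $(x^n)$ converges weakly to a point of $\mathcal S$, and*

$$\Psi(x^n)=o(n^{-\alpha}),\qquad|\Phi(x^n)-\Phi(\bar u)|=o(n^{-\alpha(1-q)}).$$

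*For schedule (I), these estimates hold with $\alpha=\alpha_1$ along the indices $n=n_k$. For schedule (II), they hold with $\alpha=\alpha_2$ along the whole sequence.*

*Proof.* Put $\tau_k=LT_k$, and let $\asymp$ denote equality up to bounded positive factors. For (I), we have $\tau_k\asymp\rho^k$ and $n_k\asymp2^k$. For (II), we have $\tau_k\asymp\rho^{2k}$ and $n_k\asymp(2\rho)^k$. In both cases, $\tau_k\asymp n^\alpha$ for $n\in I_k$, and $\tau_k/\tau_{k-1}$ has a finite limit greater than $1$.

Since $e$ is nonincreasing,

$$(\tau_k-\tau_{k-1})\,e_k\le\int_{\tau_{k-1}}^{\tau_k}e(t^q)\,dt,$$

and $\mathbf A_2$ follows. Hypothesis $\mathbf A_3$ holds with $\theta=1/2$, and $\mathbf A_4$(b) holds by construction. Since $\Lambda_k=\tau_k^{1-q}/L$, hypothesis $\mathbf A_5$ holds with $r_k=k-1$. Theorem 3.1 gives weak convergence.

By (8) with $z=x_0$, an admissible block does not increase $F$. In particular, $F_k(y_{k+1})\le F_k(z_k)$. Then (18) gives $F_{k+1}(y_{k+1})\le3F_k(z_k)+e_{k+1}$. From (22) and $T_ke_k\to0$, we get

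$$F_k(y_k)=o(1/\tau_k).$$

The first two inequalities in (18) now yield the estimates along $(n_k)$.

For schedule (II), it remains to show that $F_k(x^n)\le M'F_k(y_k)$ for $n\in I_k$ and $k\ge2$, with $M'$ independent of $k$. Write $F=F_k$. The initial block $V_0$ does not increase $F$.

Consider a copy of $V_j$, with $j\ge1$, starting at a point $w$. The part of the cycle that precedes it is an admissible block of duration $s\ge\rho^{2j-2}/L$. By (8) with $z=y_k$,

$$F(w)\le F(y_k),\qquad R(w)^2\le2F(y_k)/s.$$

Let $\delta$ be the largest distance from $w$ to an iterate of this copy. At all these iterates, $F$ is at least $c=F(w)-R(w)\delta$. Inequality (9) with $z=w$ gives $\delta^2\le2(\rho^j/L)R(w)\delta$, and so

$$L\delta^2\le8\rho^2F(y_k).$$

Each step $x\mapsto x^+$ of the copy has size $h\ge1/(\rho L)$. By (2), and by (3) with $z=w$,

$$F(x^+)\le m_x(x^+)+2L\delta^2\le F(w)+\frac{\delta^2}{2h}+2L\delta^2\le\big[1+4\rho^2(\rho+4)\big]F(y_k).$$

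This is the required bound. □

The condition $\sum e(n^q)<\infty$ is exactly $\mathbf A_2$ for constant steps and $\beta_n=n^q$, so no additional geometric assumption is made. Under quadratic growth, it holds for every $q\in(1/2,1]$. For (FBP), schedule (II) thus multiplies by $\alpha_2$ both exponents obtained in [5] without inertia. The numbers $\alpha_1$ and $\alpha_2$ are known to be the optimal worst-case exponents for the gradient method with predetermined steps, at a prescribed iteration and at all iterations, respectively [13, 14]. That method is the case $\Phi=0$ of (FBP).

Bounded steps cannot guarantee any exponent greater than $1$ for $\Psi$. To see this, take $\mathcal H=\mathbb R$ and $\Phi=0$, and let $\Psi(x)=|x|^r$ near $0$, with $r>2$. If $(\gamma_n)$ is bounded and $x^1>0$ is small, then

$$x^{n+1}=x^n\big(1-r\gamma_n(x^n)^{r-2}\big),$$

and the sequence $(x^n)^{2-r}$ has bounded increments. Hence $\Psi(x^n)\ge c\,n^{-r/(r-2)}$ for some $c>0$, and $r$ can be arbitrarily large.

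## 5 Concluding Remarks

Three questions remain open. First, when the number of steps per cycle is unbounded, our proof needs the penalization parameter to be constant on each cycle. We do not know whether the rates of Theorem 4.2 persist if it is updated at every iteration. Second, Theorem 4.1 determines how long a step can be after an admissible block, but it does not describe all convergent periodic patterns. Finally, we have treated the setting of [2], in which $\Psi$ is smooth. It would be interesting to know whether the threshold $a+2/L$ remains valid for the splitting of [4, 5], where the penalization also has a nonsmooth part.
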